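\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\SF}{S_{\mathcal{F}}}
\newcommand{\bb}{\pmb{\beta}}
\newcommand{\hb}{\widehat{\pmb{\beta}}}
\newcommand{\bS}{\pmb{\Sigma}}
\newcommand{\bd}{\pmb{\delta}}
\newcommand{\be}{\pmb{\varepsilon}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
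\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}

\begin{document}

\title{\bf A short proof, with a correction, of the $k$NN asymptotics in semi-functional partial linear regression with responses missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the three $k$NN procedures of Aneiros and Novo (2026) for a partial linear model with a functional covariate and responses missing at random. One short, self-contained argument gives, for all three, the asymptotic normality of the parametric part and the almost sure uniform rate of the nonparametric part. Its key step is that a $k$NN smoothing matrix and its transpose both act as a conditional expectation. The argument also shows that two of the three covariance matrices originally stated are incorrect in general, and it supplies the correct ones.
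\end{abstract}

\section{Introduction}

We work with the Semi-Functional Partial Linear (SFPL) model
\begin{equation}\label{model}
Y=X^{\top}\bb+m(\cX)+\varepsilon,\qquad \E(\varepsilon\mid X,\cX)=0.
\end{equation}
Here $Y$ is real, $X\in\mathbb{R}^p$, and $\cX$ lies in a subset $\SF$ of a space $\mathcal F$ with a semi-metric $d$ (a metric, except that distinct points may be at distance zero). The vector $\bb$ and the operator $m$ are unknown. An indicator $\delta$ equals $1$ when $Y$ is observed and $0$ when it is not. Responses are missing at random (MAR), that is,
\begin{equation}\label{MAR}
P(\delta=1\mid Y,X,\cX)=P(\delta=1\mid X,\cX).
\end{equation}
The sample consists of independent copies $(Y_i,\delta_i,X_i,\cX_i)$, $i\le n$.

The SFPL model is due to \cite{anev06}, and its $k$NN theory for complete data to \cite{linav20}. For MAR responses, \cite{wan07} studied imputation, regression surrogate and inverse marginal probability weighted estimators, using kernel smoothing in a finite-dimensional covariate. \cite{lin19} treated kernel imputation with a functional covariate. The closest work is \cite{AN}, hereafter AN. They built $k$NN versions of the three procedures and stated for each a normal limit for the estimator of $\bb$ and a uniform rate for the estimator of $m$ (their Theorems 2.2--2.4).

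We know of no proof of those theorems other than that of AN. It rests on eight lemmas, which import uniform consistency theorems from \cite{Kud13} and \cite{rac21} and adapt a central limit theorem and a law of the iterated logarithm from \cite{linav20}. It then splits the error of the imputation estimator into twenty-two pieces, and adapts this analysis to the other two estimators.

Our proof uses none of those results and treats the three procedures together. Up to a negligible bias, each estimation error is a linear combination of $\varepsilon_1,\dots,\varepsilon_n$ whose coefficients depend only on the covariates and the indicators. It therefore suffices to find the limit of the coefficients, \emph{with no rate of convergence}. That limit is obtained by replacing each smoothing matrix, and each transpose of one, by a conditional expectation. The probabilistic tools are the inequalities of Bernstein and Hoeffding, the strong law and the central limit theorem.

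The statements of AN need two repairs, and Section \ref{comm} shows by counterexample that neither can be avoided. First, their covariance matrices for the imputation and the weighted estimators are false in general. We prove normality with the correct matrices, which agree with theirs when, for instance, $\delta$ and $X$ are independent given $\cX$. Second, the ``positive function'' in their small ball assumption must be understood as bounded away from zero. With these repairs, all three theorems are proved in full, under weaker assumptions.

Several of the ideas have precedents. The matrix treatment of partial linear models goes back to \cite{spe88}. Lemma \ref{Lcond} uses the approximation argument of \cite{sto77}, applied here to the transpose as well; see \cite{gyo26} for that argument in metric spaces. Controlling a random $k$NN radius by a bound valid for all small balls is a known device, used for example by \cite{por21}. That column sums of imputation weights estimate inverse propensities was shown, for Euclidean covariates, by \cite{ldh23} and \cite{lh22}.

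Section \ref{estim} gives the estimators, the assumptions, the theorem and the counterexamples. The theorem is proved in Appendix \ref{app}.

\section{Estimators and main results}\label{estim}

\subsection{Construction of the estimators}

For $u=0,1,2$, take a kernel $K_u$ and an integer $k_u=k_{u,n}$. Let $H_{u,\chi}$ be the $k_u$-th smallest of the distances $d(\chi,\cX_j)$, and put
\[
w_u(\chi,j)=\frac{K_u\big(d(\chi,\cX_j)/H_{u,\chi}\big)}{\sum_{l=1}^nK_u\big(d(\chi,\cX_l)/H_{u,\chi}\big)},
\qquad \bW_u=\big(w_u(\cX_i,j)\big)_{i,j\le n}.
\]
Let $\bX$, $\bY$, $\mm$ and $\be$ have rows $X_i^\top$, $Y_i$, $m(\cX_i)$ and $\varepsilon_i$. Let $\bd$ and $\bD_u$ be the diagonal matrices with $i$-th entries $\delta_i$ and $\sum_jw_u(\cX_i,j)\delta_j$. The smoother based on the complete cases is $\bQ=\bD_0^{-1}\bW_0\bd$. Set $\tX_0=(\bI-\bQ)\bX$ and $\tX_1=(\bI-\bW_1)\bX$.

The first stage of AN is profile least squares on the complete cases. Its solution and fitted values are
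\[
\hb^C=(\tX_0^\top\bd\tX_0)^{-1}\tX_0^\top\bd(\bI-\bQ)\bY,
\qquad \widehat{\bY}=\bX\hb^C+\bQ(\bY-\bX\hb^C).
\]
The second stage forms completed responses $\bY^\bullet=\bA\bY+(\bI-\bA)\widehat{\bY}$ and computes
\[
\hb^\bullet=(\tX_1^\top\tX_1)^{-1}\tX_1^\top(\bI-\bW_1)\bY^\bullet,
\qquad \widehat m^\bullet(\chi)=\sum_{j=1}^nw_1(\chi,j)\big(Y_j^\bullet-X_j^\top\hb^\bullet\big).
\]
The three procedures differ only in the diagonal matrix $\bA$. Its population counterpart is $\lambda\delta$, with $\lambda$ as in the following table and $\Delta_1=P(\delta=1\mid\cX)$.
\begin{center}
\begin{tabular}{lccc}
\hline
Procedure & $\bullet$ & $\bA$ & $\lambda$\\
\hline
Imputation & $I$ & $\bd$ & $1$\\
Regression surrogate & $R$ & $\mathbf 0$ & $0$\\
Inverse marginal probability weighting & $IP$ & $\bd\bD_2^{-1}$ & $1/\Delta_1$\\
\hline
\end{tabular}
\end{center}

\subsection{Assumptions}

Write $\varphi_\chi(t)=P(d(\chi,\cX)\le t)$ and
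\[
\eta=X-\E(X\mid\cX),\quad \eta^C=X-\frac{\E(\delta X\mid\cX)}{\Delta_1},\quad
\bS_0=\E(\delta\eta^C\eta^{C\top}),\quad \bS_1=\E(\eta\eta^\top).
\]
The space $\mathcal F$ carries the Borel $\sigma$-field of $d$.\footnote{Nothing is lost if a finer $\sigma$-field is intended in AN. Their smoothness assumptions ensure that $\eta$, $\eta^C$ and $\lambda$ are unchanged on passing to the Borel one. The bounds in (H5) and (H6) survive that passage, and so does $\E(\varepsilon\mid X,\cX,\delta)=0$, the only consequence of (\ref{MAR}) used in the proof.} Conditions with $u=2$ are needed only for $\bullet=IP$.

\begin{itemize}
\item[(H1)] There are $\alpha>0$ and functions $\phi$ and $g$, with $\inf_{\SF}g>0$, such that
\[
\sup_{\chi\in\SF}\big|\varphi_\chi(t)/\phi(t)-g(\chi)\big|=O(t^\alpha)\quad\text{as }t\downarrow0.
\]
The function $\phi$ is regularly varying at $0$, with index $\tau$ say, $\phi(0)=\phi(0+)=0$, and $\phi'$ is bounded above near $0$.
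\item[(H2)] $|m(\chi)-m(\chi')|\le Cd(\chi,\chi')^\alpha$ on $\SF$.
\item[(H3)] Each $K_u$ is nonnegative, bounded and nonincreasing on $[0,\infty)$, with support $[0,1]$.
\item[(H4)] For some $c>0$, $k_u\ge n^c$ for large $n$. Also $\sqrt n\,h_u^\alpha\to0$, where $h_u=\phi^{-1}(k_u/n)$.
\item[(H5)] $\E(|Y|^r+|X|^r\mid\cX)$ is bounded for each $r\geq1$, and $\bS_0$, $\bS_1$ are positive definite.
\item[(H6)] $\inf_{\SF}\Delta_1>0$.
\end{itemize}

\begin{remark}\label{rem}
With $g$ understood as above, each of these conditions is assumed by AN. In particular, their condition $\sqrt n\log^2n/k_u\to0$ allows $c=1/2$. We do not need their smoothness conditions on the kernels, on $\Delta_1$ or on the regressions of $X$, nor their conditions on the Kolmogorov entropy $\psi_n=\psi_{\SF}(\log n/n)$.

The rate stated by AN for $\widehat m^\bullet$ is $\sum_{u=0,1}(h_u^\alpha+\sqrt{\psi_n/k_u})$, and their (A4) requires $\sum_ne^{(1-\omega)\psi_n}<\infty$ for some $\omega>1$. The terms of this series are eventually nonincreasing, hence $O(1/n)$. Thus $\log n=O(\psi_n)$, and the rate below implies theirs.
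\end{remark}

\subsection{Asymptotic results}

Define
\[
\bM=\E\big((1-\lambda\delta)\eta\eta^{C\top}\big),\qquad
\zeta=\lambda\eta^C+\bM\bS_0^{-1}\eta^C,\qquad
\bV=\E(\delta\varepsilon^2\zeta\zeta^\top).
\]
For $\bullet=I,R,IP$, the matrix $\bM$ is the one that AN call $\bS_2,\bS_3,\bS_4$, respectively.

\begin{theorem}\label{main}
Assume (\ref{model}), (\ref{MAR}) and (H1)--(H6). For each $\bullet\in\{I,R,IP\}$:
\begin{itemize}
\item[(i)] $\displaystyle\sqrt n(\hb^\bullet-\bb)=\bS_1^{-1}\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\delta_i\varepsilon_i+o_P(1)\ \xrightarrow{\ d\ }\ N\big(\mathbf 0,\bS_1^{-1}\bV\bS_1^{-1}\big)$;
\item[(ii)] $\displaystyle\sup_{\chi\in\SF}|\widehat m^\bullet(\chi)-m(\chi)|=O\left(\sqrt{\frac{\log n}{k_0}}+\sqrt{\frac{\log n}{k_1}}\right)$ a.s.
\end{itemize}
\end{theorem}

\subsection{Some comments on the results}\label{comm}

We first compare covariances. The difference $\rho=\eta-\eta^C$ is a function of $\cX$, and
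\begin{equation}\label{centred}
\E(\eta\mid\cX)=\E(\delta\eta^C\mid\cX)=0.
\end{equation}
Hence $\bM=\bS_1-\E(\lambda\delta\eta^C\eta^{C\top})$, a symmetric matrix. If $\lambda$ is constant, it follows that $\zeta=\bS_1\bS_0^{-1}\eta^C$. So $\hb^I$ and $\hb^R$ always have the same asymptotic covariance,
\begin{equation}\label{cc}
\bS_0^{-1}\E(\delta\varepsilon^2\eta^C\eta^{C\top})\bS_0^{-1},
\end{equation}
which is also that of $\hb^C$. This matches the classical fact that refitting a linear model after imputing its fitted values leaves the estimate unchanged \citep{yat33}. As we recall it, the imputation covariance of \cite{wan07} also reduces to (\ref{cc}), and we claim no novelty for the form of the limit.

The matrices $\bV_I$, $\bV_R$ and $\bV_{IP}$ of AN are the expansions of
\[
\bV^{AN}=\E(\delta\varepsilon^2\widetilde\zeta\,\widetilde\zeta^\top),\qquad
\widetilde\zeta=\lambda\eta+\bM\bS_0^{-1}\eta^C=\zeta+\lambda\rho.
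\]
Thus $\bV^{AN}=\bV$ for the surrogate estimator, and for all three estimators when $\rho=0$. However, if $\E(\varepsilon^2\mid X,\cX)$ is a constant $\sigma^2>0$, then (\ref{centred}) gives
\begin{equation}\label{gap}
\bV^{AN}-\bV=\sigma^2\E(\lambda^2\Delta_1\rho\rho^\top),
\end{equation}
which for $\bullet=I,IP$ vanishes only when $\rho=0$ a.s. The discrepancy comes from the term $A^{(2)}_{n1j}$ in the proof of AN. They discard it using an inequality for weighted sums of the $\eta_i$, but its weights contain $1-\delta_i$, and $\E((1-\delta)\eta\mid\cX)=-\Delta_1\rho$ need not vanish.

\begin{example}[The covariances must be corrected]\label{ex1}
Let $\SF=\mathcal F=C[0,1]$, let $d(\chi,\chi')$ be the distance from $\chi(0)-\chi'(0)$ to $\mathbb Z$, and let $\cX(0)$ be uniform on $[0,1]$. Take $\cX$, $(X,\delta)$ and $\varepsilon$ independent, with $X$ and $\varepsilon$ uniform on $\{-1,1\}$ and $P(\delta=1\mid X)=1/2+X/4$. Let $\bb=0$, $m=0$, $K_u=1_{[0,1]}$ and $k_u=\lfloor n^{2/3}\rfloor$.

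All the hypotheses of AN hold, with $\phi(t)=2t$, $g=1$, $\alpha=2$ and $\psi_n\sim\log n$. Here $\Delta_1=\rho=1/2$, $\bS_1=1$ and $\bS_0=3/8$. By (\ref{cc}), all three estimators have asymptotic variance $8/3$. By (\ref{gap}), the formulas of AN give $8/3+1/8$ for $\hb^I$ and $8/3+1/2$ for $\hb^{IP}$.
\end{example}

We turn to the condition $\inf g>0$. The function $g$ is automatically continuous (Section \ref{app1}), so for compact $\SF$ this condition is the same as positivity. In general, positivity alone is not enough.

\begin{example}[$g$ must be bounded away from zero]
Modify Example \ref{ex1} as follows. Let $d(\chi,\chi')=|\chi(0)-\chi'(0)|$, and identify $\chi$ with $\chi(0)$. Let $\SF$ be the union of the intervals $I_j=(4^{-j},2\cdot4^{-j})$, $j\ge1$, and let $m=16^{-j}$ on $I_j$. Give $\cX(0)$ a density $g(x)\propto\sum_j4^je^{-4^j}b(4^jx)$, where $b$ is a smooth density that is positive exactly on $(1,2)$. Then $g>0$ on $\SF$, $g''$ is bounded, and the other hypotheses of AN again hold with $\phi(t)=2t$ and $\alpha=2$.

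Let $J$ be the least integer with $4^J\ge3\log n$. The probability that the sample meets $\bigcup_{j\ge J}I_j$ is $O(n^{-2})$. So a.s., for large $n$, all points of $I_J\cup I_{J+1}$ have the same nearest neighbours, and $\widehat m^\bullet$ is constant there. But $m$ varies there by an amount of order $(\log n)^{-2}$, which contradicts the stated rate $O(n^{-1/3}\sqrt{\log n})$.
\end{example}

\appendix
\section{Appendix: Proofs}\label{app}

Limits and the symbols $O$ and $o$ are meant almost surely, unless marked otherwise. Put $T=(X,\cX,\delta)$, $\sigma^2=\E(\varepsilon^2\mid T)$, and let $\cD$ be the $\sigma$-field generated by $T_1,T_2,\dots$. By (\ref{model}) and (\ref{MAR}), the $\varepsilon_i$ are independent and centred given $\cD$. By (H5), $m(\cX)=\E(Y-X^\top\bb\mid\cX)$ is bounded, so $\varepsilon$ and $\sigma^2$ have bounded moments of every order given $\cX$.

\subsection{Technical lemmas}\label{app1}

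We drop the index $u$ where possible, and begin with three consequences of (H1).

First, $\phi(t')-\phi(t)\le C(t'-t)$ for small $0\le t\le t'$. In particular $nh\ge k/C\to\infty$. Regular variation gives $\log\phi(t)/\log t\to\tau$ \citep[Proposition 1.3.6]{bgt87}, so $\tau\ge1$.

Second, $g$ is bounded, because $\varphi_\chi\le1$, and it is uniformly continuous. Indeed, if $d(\chi,\chi')\le s\le t$ with $t$ small, then $\varphi_\chi(t)\le\varphi_{\chi'}(t+s)$, whence $g(\chi)-g(\chi')\le C(t^\alpha+s/\phi(t))$.

Third, $\varphi_\chi(t)\asymp\phi(t)$ uniformly in $\chi$, and $kh^\alpha\le\sqrt k\sqrt n\,h^\alpha=o(\sqrt k)$. So for fixed $L$, uniformly in $\chi\in\SF$ and $0\le r\le Lh$,
\begin{equation}\label{mass}
n\varphi_\chi(r)=O(k),\qquad n\varphi_\chi(r)=ng(\chi)\phi(r)+o(\sqrt k).
\end{equation}

The first lemma is the usual truncated form of Bernstein's inequality.

\begin{lemma}\label{Lbern}
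Let $\cG$ be a $\sigma$-field, and let $U_1,U_2,\dots$ be identically distributed with all moments finite. For each $n$, consider polynomially many sums $S=\sum_{i\le n}\xi_i$ whose terms are independent given $\cG$ and satisfy $|\xi_i|\le U_i$. Put $v=\sum_i\E(\xi_i^2\mid\cG)$. Then for every $\gamma>0$, uniformly over these sums,
\[
S-\E(S\mid\cG)=O\big(\sqrt{v\log n}+n^\gamma\big).
\]
\end{lemma}

\begin{proof}
Let $b=n^{\gamma/2}$ and $S'=\sum_i\xi_i1\{|\xi_i|\le b\}$. Then $|S-S'|\le R_n=\sum_{i\le n}U_i1\{U_i>b\}$. The bound $\E R_n\le nb^{1-r}\E U_1^r$ is summable for large $r$, so $R_n+\E(R_n\mid\cG)\to0$. Bernstein's inequality gives
\[
P\big(|S'-\E(S'\mid\cG)|>\sqrt{2vx}+bx\ \big|\ \cG\big)\le2e^{-x}.
\]
Take $x$ to be a large multiple of $\log n$, and apply the union bound and the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{Lball}
Fix $L$, a variable $V\in\{1,\delta,|X|,|\varepsilon|,\sigma^2\}$ and $\cD$-measurable numbers $a_i=a_{ni}$. Uniformly over the open and closed balls $B$ with centre in $\SF$ and radius at most $Lh$,
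\begin{align}
\sum_{i:\,\cX_i\in B}V_i&=n\E\big(V1_B(\cX)\big)+O\big(\sqrt{k\log n}\big)=O(k),\label{ball1}\\
\sum_{i:\,\cX_i\in B}a_i\varepsilon_i&=O\big(\max_i|a_i|\sqrt{k\log n}\big).\label{ball2}
\end{align}
\end{lemma}

\begin{proof}
Take a maximal subset of $\SF$ with mutual distances greater than $1/n$. The balls of radius $1/(2n)$ around its points are disjoint, and for large $n$ each has probability at least $n^{-\tau-1}$. So the subset has at most $n^{\tau+1}$ points. Call a closed ball a \emph{grid ball} if it is centred at one of these points and its radius is a multiple of $1/n$ not exceeding $(L+1)h$. A negative radius gives the empty set. There are polynomially many grid balls.

Given $B$ of radius $r$, choose a point of the subset within $1/n$ of its centre. The grid balls around that point with radii $(\lceil nr\rceil-2)/n$ and $(\lceil nr\rceil+1)/n$ satisfy
\begin{equation}\label{bracket}
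B^-\subset B\subset B^+,\qquad nP(\cX\in B^+\setminus B^-)=O(\sqrt k),
\end{equation}
by (\ref{mass}) and the bound on $\phi'$. For grid balls, (\ref{ball1}) is Lemma \ref{Lbern} with trivial $\cG$, $v=O(k)$ and $\gamma=c/2$. Since $V\ge0$ and $\E(V\mid\cX)$ is bounded, (\ref{bracket}) extends it to every $B$.

For (\ref{ball2}), rescale so that $|a_i|\le1$. For grid balls, apply Lemma \ref{Lbern} with $\cG=\cD$; here $v=O(k)$ by (\ref{ball1}) with $V=\sigma^2$. Passing from $B^+$ to $B$ changes the sum by at most $\sum_{\cX_i\in B^+\setminus B^-}|\varepsilon_i|$, which is $O(\sqrt{k\log n})$ by (\ref{ball1}) and (\ref{bracket}).
\end{proof}

\begin{lemma}\label{Lweights}
Uniformly in $\chi\in\SF$ and $j\le n$,
\begin{equation}\label{w1}
H_\chi=O(h),\qquad w(\chi,j)=O(1/k),\qquad \sum_iw(\cX_i,j)\to1.
\end{equation}
Moreover, uniformly in $\chi$, for $\cD$-measurable $a_j$ with $\max_j|a_j|=O(1)$,
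\begin{equation}\label{w2}
\begin{gathered}
\sum_jw(\chi,j)\delta_j\ge\inf\Delta_1-o(1),\qquad \sum_jw(\chi,j)|X_j|=O(1),\\
\sum_jw(\chi,j)a_j\varepsilon_j=O\big(\sqrt{(\log n)/k}\big).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{mass}), (\ref{ball1}) and regular variation, a ball with centre $\chi$ and radius $th$ contains $k(g(\chi)t^\tau+o(1))$ sample points. This holds uniformly in $\chi$ for each $t\geq0$, and hence, by monotonicity in $t$, uniformly for bounded $t$. Therefore
\begin{equation}\label{radius}
H_\chi/h=g(\chi)^{-1/\tau}+o(1)\quad\text{uniformly in }\chi.
\end{equation}

For $0\le y<K(0)$, the set $\{s\ge0:K(s)>y\}$ is an interval with endpoints $0$ and $s_y\le1$. Consequently, for any numbers $V_j$ and any $r>0$,
\begin{equation}\label{layer}
\sum_jK\big(d(\chi,\cX_j)/r\big)V_j=\int_0^{K(0)}\sum_{j:\,\cX_j\in B_y}V_j\,dy,
\end{equation}
where $B_y$ is an open or closed ball with centre $\chi$ and radius $s_yr$. Put $\kappa=\int_0^{K(0)}s_y^\tau\,dy$, which is positive because $K(1/2)>0$. Taking $V_j=1$ gives, for each fixed $\theta>0$ and uniformly in $\chi$,
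\begin{equation}\label{den}
\sum_jK\big(d(\chi,\cX_j)/(\theta H_\chi)\big)=k\big(\kappa\theta^\tau+o(1)\big).
\end{equation}
So the denominator of $w(\chi,j)$ is $k(\kappa+o(1))$, and $w(\chi,j)=O(1/k)$. Inserting Lemma \ref{Lball} in (\ref{layer}) with $r=H_\chi$ gives (\ref{w2}); for the first bound use $\E(\delta1_B(\cX))\ge P(\cX\in B)\inf\Delta_1$.

It remains to treat the column sums. Write $H_i=H_{\cX_i}$ and $d_{ij}=d(\cX_i,\cX_j)$, and fix $\theta>1$. By (\ref{radius}) and the uniform continuity of $g$, for large $n$ we have $\theta^{-1}\le H_i/H_j\le\theta$ whenever $d_{ij}\le\theta\max_lH_l$. Hence
\[
K(\theta d_{ij}/H_j)\le K(d_{ij}/H_i)\le K\big(d_{ij}/(\theta H_j)\big)
\]
for these pairs, while all three terms vanish for the other pairs. Summing over $i$ and using (\ref{den}) places every column sum between $\theta^{-\tau}-o(1)$ and $\theta^\tau+o(1)$. Let $\theta\downarrow1$.
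\end{proof}

For an array $\bv$ with rows $v_1^\top,\dots,v_n^\top$, put $\|\bv\|=(n^{-1}\sum_i|v_i|^4)^{1/4}$. Let $Z$ be a scalar or vector function of $T$ with $\E|Z|^4<\infty$, and let $\bZ$ have rows $Z_i^\top$. We write
\[
\bv\approx Z\quad\text{if}\quad\|\bv-\bZ\|\to0.
\]
This relation is linear, and the strong law gives it two further properties.
\begin{itemize}
\item[(P1)] If $\bv\approx Z$ and $\bv'\approx Z'$, then $\|\bv\|=O(1)$ and $n^{-1}\bv^\top\bv'\to\E(ZZ'^\top)$.
\item[(P2)] If $\bv\approx Z$ and $\mathbf b\approx F$, where $\max_i|b_i|=O(1)$ and $F$ is a bounded scalar, then $\operatorname{diag}(\mathbf b)\bv\approx FZ$.
\end{itemize}
The first follows from H\"older's inequality. In the second, for every $t>0$, the error is at most $O(1)\|\bv-\bZ\|+t\|\mathbf b-\mathbf F\|+O(1)\|(Z_i1\{|Z_i|>t\})_i\|$; let $n\to\infty$ and then $t\to\infty$.

\begin{lemma}\label{Lcond}
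If $\bv\approx Z$, then $\bW\bv\approx\E(Z\mid\cX)$ and $\bW^\top\bv\approx\E(Z\mid\cX)$. Consequently,
\[
\bQ\bv\approx\frac{\E(\delta Z\mid\cX)}{\Delta_1},\qquad
\bQ^\top\bv\approx\frac{\delta\,\E(Z\mid\cX)}{\Delta_1},\qquad
\bA\bv\approx\lambda\delta Z.
\]
\end{lemma}

\begin{proof}
The matrix $\bW$ is nonnegative, its row sums are $1$, and its column sums are eventually at most $2$. By Jensen's inequality, $\bW$ and $\bW^\top$ then have operator norm at most $2$ for $\|\cdot\|$. We may therefore take $\bv=\bZ$ with $Z$ scalar. By the same bound and the strong law, the variables $Z$ for which the first assertion holds form a closed subspace of $L^4$.

This subspace contains every bounded $Z$ with $\E(Z\mid\cX)=0$. Indeed, each row and column of $\bW$ has sum of squares $O(1/k)$. Hoeffding's inequality given the $\cX_i$, with the Borel--Cantelli lemma, then shows that the entries of $\bW\bZ$ and $\bW^\top\bZ$ are uniformly $O(\sqrt{(\log n)/k})$.

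It also contains $f(\cX)$ for every bounded Lipschitz $f$, because $\bW$ links only points at distance $O(h)$ and its row and column sums tend uniformly to $1$. Such functions $f$ are dense in $L^4$ of any Borel probability measure. Since $Z=(Z-\E(Z\mid\cX))+\E(Z\mid\cX)$, the two classes span a dense subspace, and the first assertion follows.

In particular, the diagonal of $\bD_u$ is $\approx\Delta_1$. By (\ref{w2}) it is eventually bounded away from $0$, so the diagonal of $\bD_u^{-1}$ is bounded and $\approx1/\Delta_1$. The remaining assertions follow from (P2).
\end{proof}

\begin{lemma}\label{Lnoise}
If $\bv$ is $\cD$-measurable and $\bv\approx Z$, then
\[
\bv^\top\be=\sum_iZ_i\varepsilon_i+o_P(\sqrt n)\qquad\text{and}\qquad\bv^\top\be=O\big(\sqrt{n\log n}\big).
\]
\end{lemma}

\begin{proof}
We may take $Z$ scalar. Given $\cD$, the variable $n^{-1/2}(\bv-\bZ)^\top\be$ is centred, with variance at most $\|\bv-\bZ\|^2\|(\sigma_i)_i\|^2\to0$. This proves the first claim. Likewise $\sum_iv_i^2\sigma_i^2=O(n)$, and $\ell=1+\max_i|v_i|\le1+n^{1/4}\|\bv\|=O(n^{1/4})$. The second claim follows from Lemma \ref{Lbern} with $\xi_i=v_i\varepsilon_i/\ell$, $\cG=\cD$ and $\gamma=1/4$.
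\end{proof}

\subsection{Proof of Theorem \ref{main}}

\noindent\textit{Proof of Theorem \ref{main}(i).} Lemma \ref{Lcond} gives $\tX_0\approx\eta^C$ and $\tX_1\approx\eta$. By (P1),
\[
\widehat\bS_0:=n^{-1}\tX_0^\top\bd\tX_0\to\bS_0,\qquad \widehat\bS_1:=n^{-1}\tX_1^\top\tX_1\to\bS_1,
\]
so the estimators are well defined for large $n$. Applying Lemma \ref{Lcond} again, with (\ref{centred}),
\[
\bL_0:=(\bI-\bQ)^\top\bd\tX_0\approx\delta\eta^C,\qquad \bL_1:=(\bI-\bW_1)^\top\tX_1\approx\eta.
\]
The rows of $\bQ$ and $\bW_1$ are probability vectors carried by points at distance $O(h_0)$ and $O(h_1)$, respectively. By (H2) and (H4), the entries of $(\bI-\bQ)\mm$ and $(\bI-\bW_1)\mm$ are therefore uniformly $o(n^{-1/2})$. Hence $\bL_0^\top\mm$ and $\bL_1^\top\mm$ are $o(\sqrt n)$. For the first stage this gives
\begin{equation}\label{stage1}
n\widehat\bS_0(\hb^C-\bb)=\bL_0^\top(\mm+\be)=\bL_0^\top\be+o(\sqrt n).
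\end{equation}

For the second stage, the definition of $\bY^\bullet$ gives the exact identity
\begin{equation}\label{identity}
\bY^\bullet-\bX\bb=\mm+\bA\be+(\bI-\bA)\big\{\bQ\be+\tX_0(\hb^C-\bb)-(\bI-\bQ)\mm\big\}.
\end{equation}
The entries of $\bA$ are uniformly $O(1)$ by (\ref{w2}). Multiplying by $\bL_1^\top$, we obtain
\begin{equation}\label{stage2}
n\widehat\bS_1(\hb^\bullet-\bb)=\bL^\top\be+n\widehat\bM(\hb^C-\bb)+o(\sqrt n),
\end{equation}
where $\widehat\bM=n^{-1}\bL_1^\top(\bI-\bA)\tX_0$ and $\bL=\bA\bL_1+\bQ^\top(\bI-\bA)\bL_1$. By Lemma \ref{Lcond} and (P1), $\widehat\bM\to\bM$ and
\[
\bL\approx\lambda\delta\eta+\frac{\delta}{\Delta_1}\E\big((1-\lambda\delta)\eta\mid\cX\big)
=\lambda\delta\Big(\eta-\frac{\E(\delta\eta\mid\cX)}{\Delta_1}\Big)=\lambda\delta\eta^C.
\]
Both $\bL_0$ and $\bL$ are $\cD$-measurable. The first claim of Lemma \ref{Lnoise}, used in (\ref{stage1}) and then in (\ref{stage2}), yields
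\[
\sqrt n(\hb^\bullet-\bb)=\bS_1^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big(\lambda_i\eta_i^C+\bM\bS_0^{-1}\eta_i^C\big)\delta_i\varepsilon_i+o_P(1).
\]
The summands are independent, identically distributed and centred, with covariance $\bV$. The central limit theorem completes the proof. \hfill$\Box$

\medskip
\noindent\textit{Proof of Theorem \ref{main}(ii).} The second claim of Lemma \ref{Lnoise}, used in (\ref{stage1}) and (\ref{stage2}), shows that $\hb^C-\bb$ and $\hb^\bullet-\bb$ are $O(\sqrt{(\log n)/n})$. By (\ref{w2}), the entries of $\bQ\be$ are uniformly $O(\sqrt{(\log n)/k_0})$, and those of $\bQ\bX$ are uniformly $O(1)$. Let $a_j$ be the $j$-th diagonal entry of $\bA$. Since $k_0\le n$, identity (\ref{identity}) gives, uniformly in $j$,
\[
Y_j^\bullet-X_j^\top\hb^\bullet=m(\cX_j)+a_j\varepsilon_j+(1+|X_j|)\,O\big(\sqrt{(\log n)/k_0}\big).
\]
Averaging with the weights $w_1(\chi,j)$, and using (H2) and Lemma \ref{Lweights}, we get
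\[
\sup_{\chi\in\SF}|\widehat m^\bullet(\chi)-m(\chi)|=O(h_1^\alpha)+O\big(\sqrt{(\log n)/k_1}\big)+O\big(\sqrt{(\log n)/k_0}\big).
\]
The first term is $o(n^{-1/2})$ by (H4), so it is absorbed by the other two. \hfill$\Box$

\end{document}
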